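# ILL-POSED PROBLEMS ARE NULL ON TYPICAL SURFACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y$ be a Banach space of bounded continuous functions on a complete metric space, with a norm dominating the uniform norm. Suppose that for every proper lower semicontinuous function $f$ bounded from below, the perturbations $g\in Y$ for which $f+g$ has a strong minimum are dense. We prove that the remaining perturbations then form a $\Gamma$-null set, which is also null on typical $C^1$ surfaces of every finite dimension. Under the bump function hypothesis of the Deville–Revalski porosity theorem, a typical $k$-dimensional $C^1$ surface meets this set only at a countably $(k-1)$-rectifiable set of parameters. Neither conclusion follows from $\sigma$-porosity, and both can fail for $C^2$ surfaces.

## 1. Introduction and preliminaries

Let $X$ be a completely regular Hausdorff space and let $f:X\to\mathbf R\cup\{+\infty\}$ be proper and bounded from below. We write $(X,f)$ for the problem of minimizing $f$ over $X$. It is *well-posed* if it has exactly one solution and all minimizing sequences converge to that solution. It is *well-posed in the generalized sense* if every minimizing sequence has a subsequence converging to a solution (see [DoZo]).

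Throughout, $X$ contains a dense subspace $X_1$ whose topology is given by a complete metric $\rho$. Further, $Y$ is a real Banach space of bounded continuous functions on $X$ such that

**(a)** $\|g\|_Y\ge\|g\|_\infty$ for all $g\in Y$.

We call $f$ *admissible* if it is proper, bounded from below and lower semicontinuous and, in case $X\ne X_1$, continuous at each point of $\operatorname{dom}f$. Put
$$T=\{g\in Y:(X,f+g)\text{ is well-posed}\}.$$
Refining the smooth variational principle of [DGZ], Deville and Revalski [DR, Theorem 2.4] proved that $Y\setminus T$ is $\sigma$-porous for every admissible $f$, provided that

**(b)** for each $n$ there is $M_n>0$ such that every $x\in X_1$ admits $h\in Y$ with $0\le h\le1$, $h(x)=1$, $\|h\|_Y\le M_n$ and $\operatorname{diam}\{y\in X_1:h(y)\neq0\}<1/n$.

Here $A\subset Y$ is *porous* if, for some $\lambda>0$, every ball of sufficiently small radius $r$ contains a ball of radius $\lambda r$ missing $A$. It is *$\sigma$-porous* if it is a countable union of porous sets. For $X=X_1$, Bachir [Ba2, Corollary 2] obtained the same conclusion with (b) weakened to a uniform separation property.

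In finite dimensions, $\sigma$-porous sets are Lebesgue null, although they may have full Hausdorff dimension. In infinite dimensions even nullity is lost: a porous set can occupy a fixed proportion of all surfaces close to a given one (Remark 2.9). So the porosity theorems do not tell us whether almost every member of a typical smooth family of problems is well-posed. We answer this question using the null sets of Lindenstrauss, Preiss and Tišer [LP, LPT].

**Definition 1.1.** For $k\ge1$ let $Q=[0,1]^k$, with Lebesgue measure $\mathcal L$. Let $\Gamma_k(Y)$ be the space of $C^1$ maps $\gamma:Q\to Y$, normed by $\|\gamma\|=\max_t\max\{\|\gamma(t)\|_Y,\|\gamma'(t)\|\}$. A subset of $Y$ is *$\Gamma_k$-null* if it lies in a Borel set $A$ such that $\mathcal L(\gamma^{-1}(A))=0$ for residually many $\gamma\in\Gamma_k(Y)$.

The *$\Gamma$-null* sets are defined in the same way from the product measure on $[0,1]^{\mathbf N}$ and the space $\Gamma(Y)$ of continuous maps $[0,1]^{\mathbf N}\to Y$ with continuous partial derivatives. This space carries the topology of uniform convergence of the map and of each partial derivative.

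A subset of $\mathbf R^k$ is *countably $j$-rectifiable* if it is covered by countably many Lipschitz images of subsets of $\mathbf R^j$. For $j=0$ this means that it is countable.

Our first result (Theorem 2.6) is that $Y\setminus T$ is $\Gamma$-null, and $\Gamma_k$-null for every $k$, as soon as

**(c)** for every bounded lower semicontinuous $f_0:X_1\to\mathbf R$ there is $h\in Y$ with $\|h\|_Y\le1$ such that $(X_1,f_0+h)$ is well-posed.

Condition (c) follows from (b), and from Bachir's condition, by the theorems just quoted. When $X=X_1$ it is also necessary for the conclusion to hold for all admissible $f$.

Our second result (Theorem 2.7) keeps exactly the hypotheses of [DR] and shows that the ill-posed problems have codimension one. On a typical $k$-dimensional surface they correspond to a countably $(k-1)$-rectifiable set of parameters. This comes from a transversality property that holds at every parameter.

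Here are two consequences.

**Proposition 1.2.** *Let $f$ be admissible, and assume one of the following:*

1. *$X=X_1$, and $Y$ is the space of bounded Lipschitz functions;*
2. *$Y$ is the space of all bounded continuous functions on $X$, with the uniform norm;*
3. *$X=X_1$ is a Banach space with a Lipschitz $C^1$ bump function, and $Y$ is the space of bounded Lipschitz $C^1$ functions.*

*In cases 1 and 3 the norm is the larger of the uniform norm and the Lipschitz constant. Then $Y\setminus T$ is $\Gamma$-null, and for each $k$ the set $\gamma^{-1}(Y\setminus T)$ is countably $(k-1)$-rectifiable for residually many $\gamma\in\Gamma_k(Y)$. In particular, a typical $C^1$ curve of problems is ill-posed at only countably many parameters.*

**Proposition 1.3.** *Let $Z$ be a Banach space with the Radon–Nikodým property. Let $f:Z\to\mathbf R\cup\{+\infty\}$ be proper, lower semicontinuous and bounded from below, with bounded domain. Then the set of $z^*\in Z^*$ for which $(Z,f+z^*)$ is not well-posed is $\Gamma$-null, and $\Gamma_k$-null for every $k$.*

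The closest earlier results rely on compactness or separability.

- For compact metric $X$ and separable $Y$ separating points, the ill-posed set is covered by countably many d.c. hypersurfaces [Ba1].
- A continuous convex function on a space with separable dual is Fréchet differentiable $\Gamma$-almost everywhere [LP]. This contains the $\Gamma$-null part of Proposition 1.3 for separable reflexive $Z$.
- For minimizing measures of Lagrangian systems, where compactness guarantees existence, Bernard and Contreras [BC] proved a generic bound of $k+1$ ergodic minimizers in $k$-parameter families. Bernard [Be] gave codimension estimates.

We assume neither compactness nor separability, so the main difficulty is to control minimizing sequences that have no cluster point. Parametric variational principles with a different aim, the continuous dependence of a minimizer, can be found in [Ve, DP, TZ].

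We borrow three ideas. Modifying a surface on small disjoint cubes comes from [LP]. Lemma 2.3(2) is the classical argument for singular sets of convex functions [Za, AAC]. The use of results on segments in convex surfaces [ELR, Zal] to obtain nonsmooth transversality has a precedent in [PR].

## 2. Main results

We begin with five lemmas. The first allows us to work in $X_1$.

**Lemma 2.1.** *Let $f$ be admissible and $g\in Y$. If $(X_1,f+g)$ is well-posed in the generalized sense with a finite solution set $S$, then so is $(X,f+g)$, with the same solution set.*

*Proof.* We may assume $X\neq X_1$. The sets $O_\varepsilon=\{f+g<\inf_X(f+g)+\varepsilon\}$ are open, so $O_\varepsilon\cap X_1$ is dense in $O_\varepsilon$. In particular, the infima over $X$ and $X_1$ agree. Given an open $U\supset S$, choose an open $U'\supset S$ with $\overline{U'}\subset U$. For small $\varepsilon$ we have $O_\varepsilon\cap X_1\subset U'$, whence $O_\varepsilon\subset U$. Since $S$ is finite and $X$ is Hausdorff, the assertion follows. $\square$

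**Lemma 2.2.** *Let $A\subset Y$ be closed.*

1. *$A$ is $\Gamma_k$-null if and only if $\{\gamma\in\Gamma_k(Y):\mathcal L(\gamma^{-1}(A))<\beta\}$ is dense for every $\beta>0$.*
2. *If each point of $A$ has a neighborhood whose intersection with $A$ is $\Gamma_k$-null, then $A$ is $\Gamma_k$-null.*
3. *If $A$ is $\Gamma_k$-null for every $k$, then it is $\Gamma$-null.*

*Proof.* If $W\supset\gamma^{-1}(A)$ is relatively open in $Q$, then the compact set $\gamma(Q\setminus W)$ is at positive distance from $A$. Hence the sets in (1) are open, and (1) follows from Baire's theorem.

For (2), fix $\gamma$ and cover $A\cap\gamma(Q)$ by finitely many open sets meeting $A$ in $\Gamma_k$-null sets. All surfaces near $\gamma$ meet $A$ only inside their union, so (1) applies.

For (3), the analogous subsets of $\Gamma(Y)$ are open for the same reason. They are dense because each $\gamma\in\Gamma(Y)$ is the limit of the maps $t\mapsto\gamma(t_1,\dots,t_k,0,0,\dots)$, and these can be approximated in $\Gamma_k(Y)$ by means of (1). $\square$

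For the next two lemmas let $X=X_1$ and let $f$ be admissible. Write
$$\operatorname{Lev}(g,\tau)=\{x\in X:(f+g)(x)\le\inf(f+g)+\tau\}.$$
By (a),
$$\operatorname{Lev}(g',\tau)\subset\operatorname{Lev}(g,\tau+2\|g-g'\|_Y).\tag{2.1}$$
Fix $\gamma\in\Gamma_k(Y)$. For $x\in\operatorname{dom}f$ and $t\in Q$ put
$$\varphi_x(t)=f(x)+\gamma(t)(x),\qquad v(t)=\inf_x\varphi_x(t).$$
All gradients are taken with respect to $t$. By (a), the maps $\nabla\varphi_x$ are bounded by a constant $L\ge1$ and have a common nondecreasing modulus of continuity $\omega$. In particular, $v$ is Lipschitz.

Let $P_0(t)$ be the set of all limits $\lim_j\nabla\varphi_{x_j}(t)$ with $\varphi_{x_j}(t)\to v(t)$, and let $P(t)$ be its convex hull. These sets are non-empty and compact. By equicontinuity and a diagonal argument, $P_0$ has closed graph. Hence $P_0$ and $P$ are upper semicontinuous.

Let $t,t'\in Q$, $s=t'-t$, $p\in P(t)$ and $p'\in P(t')$. Taylor's formula gives $v(t')\le v(t)+p\cdot s+\omega(|s|)|s|$, and the same holds with $t$ and $t'$ interchanged. Therefore
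$$(p'-p)\cdot s\le2\omega(|s|)|s|,\tag{2.2}$$
$$\varphi_x(t')-v(t')\le\varphi_x(t)-v(t)+(\nabla\varphi_x(t)-p')\cdot s+2\omega(|s|)|s|.\tag{2.3}$$

For $a>0$, let $\Sigma_j(a)$ be the set of $t\in Q$ such that $P(t)$ contains a closed $j$-dimensional ball of radius $a$. Thus $\Sigma_0(a)=Q$ and $\Sigma_{k+1}(a)=\emptyset$. Let $P^r(t)$ be the convex hull of $\bigcup\{P(t'):t'\in Q,\ |t'-t|\le r\}$.

**Lemma 2.3.**

1. *The set $\Sigma_j(a)$ is compact. If $K\subset Q\setminus\Sigma_j(a)$ is compact, then for all sufficiently small $r$ none of the sets $P^r(t)$, $t\in K$, contains a $j$-dimensional ball of radius $a$.*
2. *For $1\le j\le k$ the set $\{t:\dim P(t)\ge j\}$ is countably $(k-j)$-rectifiable.*

*Proof.* Suppose that $t_i\to t$, $r_i\to0$, and each $P^{r_i}(t_i)$ contains a $j$-dimensional ball of radius $a$. A subsequence of these balls converges. By upper semicontinuity and convexity, the limit ball lies in $P(t)$. This proves (1).

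For $t\in\Sigma_j(a)$ choose such a ball in $P(t)$, with center $c(t)$ and parallel to a $j$-dimensional subspace $E(t)$. Let $\pi_t$ be the orthogonal projection onto $E(t)$. For $t,t'\in\Sigma_j(a)$ apply (2.2) with $p'=c(t')$ and $p=c(t)-a\pi_ts/|\pi_ts|$ (or $p=c(t)$ if $\pi_ts=0$). We get
$$a|\pi_ts|\le(c(t)-c(t'))\cdot s+2\omega(|s|)|s|.\tag{2.4}$$
Split $\Sigma_j(a)$ into finitely many pieces, on each of which
$$|c(t)-c(t')|\le a/8,\qquad\|\pi_t-\pi_{t'}\|\le1/8,\qquad\omega(|t-t'|)\le a/8.$$
If $t_0,t,t'$ belong to one piece, (2.4) gives $|\pi_{t_0}(t'-t)|\le|t'-t|/2$. So the piece is a Lipschitz graph over a subset of $E(t_0)^\perp$. Taking the union over $a=1,1/2,1/3,\dots$ proves (2). $\square$

The next lemma says that finitely many of the $\varphi_x$ can be pushed below $v$ on the whole cube at an arbitrarily small total cost in the $C^1$ norm.

**Lemma 2.4.** *For every $\eta>0$ there are $x_1,\dots,x_d\in\operatorname{dom}f$ and non-negative $\psi_1,\dots,\psi_d\in C^\infty(\mathbf R^k)$ such that*
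$$\sum_i(\psi_i+|\nabla\psi_i|)\le\eta\ \text{ on }\mathbf R^k,\qquad\min_i(\varphi_{x_i}-\psi_i)<v\ \text{ on }Q.$$

*Proof.* Say that $K\subset Q$ is *covered at cost $\eta$* if such a finite system exists with the second inequality required only on $K$. We prove the following by induction on $j=-1,0,\dots,k$.

$(A_j)$ *For every $\eta>0$ there is $b>0$ such that every compact $K\subset Q\setminus\Sigma_{j+1}(b)$ is covered at cost $\eta$.*

The statement $(A_{-1})$ is vacuous, and $(A_k)$ is the lemma. Assume $(A_{j-1})$, fix $\eta$, and let $a$ be the number that $(A_{j-1})$ provides for $\eta/2$. Partition the ball $\{|p|\le L\}$ into $N$ sets of diameter at most $a/2$. Let $\varepsilon>0$ be small, to be specified in terms of $a,L,N,k,\eta$ only. Put
$$b=\min\Big\{\frac\varepsilon4,\ \frac{a}{4(1+2L/\varepsilon)}\Big\}.$$

Suppose that a convex subset of $\{|p|\le L\}$ contains a $j$-dimensional ball of radius $a$, with center $c$ and parallel to $E$, together with a point $p$ at distance $\delta\ge\varepsilon$ from $c+E$. We claim that it contains a $(j+1)$-dimensional ball of radius $b$. Write $p-c=e+\delta u$ with $e\in E$ and $u$ a unit vector orthogonal to $E$. For $w\in E$ and $|w|,|\tau|\le b$,
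$$\tfrac12(c+p)+w+\tau u=c+\big(\tfrac12+\tfrac\tau\delta\big)(p-c)+\big(w-\tfrac\tau\delta e\big).$$
Here $|\tau/\delta|\le1/4$, and the last term is a vector of $E$ of length at most $a/4$. So the point belongs to the convex set, proving the claim.

Let $K\subset Q\setminus\Sigma_{j+1}(b)$ be compact and put $K'=K\cap\Sigma_j(a)$. For $t\in K'$ choose $c(t),E(t),\pi_t$ as in the preceding proof. By the claim and Lemma 2.3(1), there is $r\in(0,1]$ such that $2\omega(r)\le\varepsilon$ and
$$\operatorname{dist}(p,c(t)+E(t))\le\varepsilon\qquad(t\in K',\ p\in P^r(t)).\tag{2.5}$$
Divide $K'$ into $N$ classes according to the member of the partition containing $c(t)$. For $t\in K'$ choose $q\in P_0(t)$ and $x(t)\in\operatorname{dom}f$ with
$$\varphi_{x(t)}(t)-v(t)<\varepsilon r/2,\qquad|\nabla\varphi_{x(t)}(t)-q|<\varepsilon/2.$$

Let $t'=t+s$ be in the class of $t$, with $|s|\le r$. By (2.5), $(c(t)-c(t'))\cdot s\le\frac a2|\pi_ts|+\varepsilon r$. Hence (2.4) yields $|\pi_ts|\le4\varepsilon r/a$. Again by (2.5),
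$$(q-c(t'))\cdot s\le2L|\pi_ts|+2\varepsilon r.$$
Now (2.3), with $p'=c(t')$, gives
$$\varphi_{x(t)}(t')-v(t')<C\varepsilon r,\qquad C:=4+8L/a.\tag{2.6}$$

Take a grid of closed cubes $R$ of diameter $r$. Choose smooth functions $0\le\theta_R\le1$, equal to $1$ on $R$ and supported inside the concentric open cube of triple side, with $|\nabla\theta_R|\le c_k/r$. For each cube $R$ and each class meeting it, select a point $t$ in their intersection and form the pair $(x(t),C\varepsilon r\theta_R)$. By (2.6), these pairs cover $K'$ at cost $3^kNC(1+c_k)\varepsilon$. We fix $\varepsilon$ so that this is at most $\eta/2$.

The points of $K$ not covered by these pairs form a compact set disjoint from $\Sigma_j(a)$. By $(A_{j-1})$, this set is covered at cost $\eta/2$. The two systems together prove $(A_j)$. $\square$

The last lemma rests on a theorem of Zalgaller [Zal], which extends work of Ewald, Larman and Rogers [ELR] (see also [Sch, Section 2.3]):

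*If $C\subset\mathbf R^N$ is a convex body and $1\le d<N$, then for almost every $d$-dimensional linear subspace $V$, no translate of $V$ lying in a supporting hyperplane of $C$ contains more than one point of $C$.*

**Lemma 2.5.** *Let $\mathcal A$ be a non-empty compact convex set of affine functions on $\mathbf R^k\times\mathbf R^d$. Almost every affine map $w:\mathbf R^k\to\mathbf R^d$ has the following property. For every $t\in\mathbf R^k$, the affine map*
$$\ell\longmapsto\nabla\big[\ell(\cdot,w(\cdot))\big]\in\mathbf R^k$$
*is injective on the convex set of those $\ell\in\mathcal A$ which minimize $\ell(t,w(t))$.*

*Proof.* Identify affine functions with vectors of $\mathbf R^{k+d+1}$ by $\ell(t,y)=\ell\cdot(t,y,1)$. Those vanishing on the graph of $w$ form a $d$-dimensional subspace $V_w$, and $w\mapsto V_w$ is a standard chart of the Grassmannian.

Suppose the property fails at $t$ for some $\ell\ne\ell'$. Then $\ell-\ell'\in V_w$, and $\ell+V_w$ lies in the supporting hyperplane of $\mathcal A$ with inner normal $u=(t,w(t),1)$. Let $C$ be the sum of $\mathcal A$ and the closed unit ball. The flat $\ell-u/|u|+V_w$ lies in a supporting hyperplane of $C$ and contains two points of $C$. By Zalgaller's theorem, such $w$ form a null set. $\square$

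We can now state the two theorems. In both, $X$, $X_1$ and $Y$ are as in Section 1.

**Theorem 2.6.** *Assume (a) and (c). For every admissible $f$, the set $Y\setminus T$ is $\Gamma$-null and is $\Gamma_k$-null for every $k\ge1$.*

*Conversely, let $X=X_1$. If $Y\setminus T$ is null in any one of these senses for every bounded lower semicontinuous $f$, then (c) holds.*

**Theorem 2.7.** *Assume (a) and (b), let $f$ be admissible and let $k\ge1$. There is a dense $G_\delta$-subset of $\Gamma_k(Y)$ whose members $\gamma$ have the following properties, where $S(t)$ denotes the solution set of $(X,f+\gamma(t))$.*

1. *For every $t\in Q$ the problem $(X,f+\gamma(t))$ is well-posed in the generalized sense, and the family of vectors $\nabla[\gamma(\cdot)(x)](t)\in\mathbf R^k$, indexed by $x\in S(t)$, is affinely independent. In particular, $1\le\operatorname{card}S(t)\le k+1$.*
2. *For $1\le m\le k$, the set $\{t\in Q:\operatorname{card}S(t)\ge m+1\}$ is countably $(k-m)$-rectifiable.*

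*Consequently, $\gamma^{-1}(Y\setminus T)$ is countably $(k-1)$-rectifiable.*

**Remark 2.8.** The three spaces in Proposition 1.2 satisfy (a) and (b); see [DR, Remark 2.5]. So that proposition follows from the two theorems.

For Proposition 1.3, let $X$ be a closed ball about the origin containing $\operatorname{dom}f$, and let $Y=Z^*$, normed by the supremum over $X$. Condition (c) is then Stegall's variational principle ([St], [Ph, Theorem 5.15]): on a closed bounded convex set with the Radon–Nikodým property, a bounded lower semicontinuous function acquires a strong minimum after adding a suitable functional of arbitrarily small norm.

*Proof of Theorem 2.6.* The converse is immediate, since the unit ball of $Y$ contains the ranges of a non-empty open set of surfaces and so is not null.

For the direct assertion, Lemma 2.1 allows us to assume $X=X_1$. By the Furi–Vignoli criterion [FV], $g\in T$ if and only if $\operatorname{diam}\operatorname{Lev}(g,\tau)\to0$ as $\tau\to0$. Hence $Y\setminus T$ is the union of the sets
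$$I_n=\{g\in Y:\operatorname{diam}\operatorname{Lev}(g,\tau)\ge1/n\text{ for all }\tau>0\},$$
which are closed by (2.1). By Lemma 2.2(3), it suffices to show that each $I_n$ is $\Gamma_k$-null for each $k$. Suppose that this fails for some $n$ and $k$.

*Step 1: a kernel.* Let $F$ be the set of points of $I_n$ none of whose neighborhoods meets $I_n$ in a $\Gamma_k$-null set. It is closed, and it is non-empty by Lemma 2.2(2). By the same lemma, each closed set $\{g\in I_n:\operatorname{dist}(g,F)\ge1/j\}$ is $\Gamma_k$-null, and hence so is $I_n\setminus F$. It follows that no non-empty relatively open subset of $F$ is $\Gamma_k$-null.

*Step 2: a test function.* For $g\in Y$ and $\|h\|_Y\le1$ define
$$\Phi_g(h)=\inf_{\tau>0}\ \sup_{x\in\operatorname{Lev}(g,\tau)}h(x),\qquad\Phi(h)=\inf_{g\in F}\Phi_g(h),$$
and put
$$f_0(x)=\sup_{\|h\|_Y\le1}\big(\Phi(h)-h(x)\big).$$
The function $f_0$ is lower semicontinuous with values in $[0,2]$. For $\delta>0$ let
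$$F_\delta=\{g\in F:\text{for every }\tau>0\text{ there is }x\in\operatorname{Lev}(g,\tau)\text{ with }f_0(x)>\delta\}.$$
By (2.1), $F_\delta$ is closed and $g\mapsto\Phi_g(h)$ is upper semicontinuous. We claim that some $F_\delta$ has non-empty interior in $F$.

Assume not, and fix $h$ with $\|h\|_Y\le1$ and $\delta>0$. The set $\{g\in F:\Phi_g(h)<\Phi(h)+\delta\}$ is non-empty and open in $F$, so it contains some $g\notin F_\delta$. For small $\tau$ we then have both $f_0\le\delta$ and $h\le\Phi(h)+\delta$ on $\operatorname{Lev}(g,\tau)$. On the other hand, $f_0+h\ge\Phi(h)$ on $X$. Therefore
$$\operatorname{Lev}(g,\tau)\subset\{f_0+h\le\inf(f_0+h)+2\delta\}.$$
The left side has diameter at least $1/n$, because $g\in I_n$. As $\delta$ is arbitrary, $(X,f_0+h)$ is not well-posed. This holds for every $h$ in the unit ball, contrary to (c), and the claim follows.

*Step 3: each $F_\delta$ is $\Gamma_k$-null.* This will contradict Steps 1 and 2. Fix $\gamma\in\Gamma_k(Y)$, $\beta\in(0,1)$ and $\varepsilon>0$. By Lemma 2.3(2), $P(t)$ is a singleton for almost every $t$. Choose a compact set $K\subset\gamma^{-1}(F_\delta)$ of such points with $\mathcal L(\gamma^{-1}(F_\delta)\setminus K)<\beta$.

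Divide $Q$ into congruent cubes of diameter $r\le1$. By Lemma 2.3(1), we may take $r$ so small that $2\omega(r)\le\varepsilon$ and $\operatorname{diam}P^r(t)\le\varepsilon$ for all $t\in K$.

Let $R$ be one of the cubes meeting $K$. Pick $t\in R\cap K$ and write $P(t)=\{p\}$. For small $\tau$, every $x\in\operatorname{Lev}(\gamma(t),\tau)$ satisfies $|\nabla\varphi_x(t)-p|\le\varepsilon$. Since $\gamma(t)\in F_\delta$, we can find $x_R\in\operatorname{dom}f$ and $h_R$ with $\|h_R\|_Y\le1$ such that
$$\varphi_{x_R}(t)-v(t)\le\varepsilon r,\qquad|\nabla\varphi_{x_R}(t)-p|\le\varepsilon,\qquad h_R(x_R)<\Phi(h_R)-\delta.$$
By (2.3), $\varphi_{x_R}-v\le4\varepsilon r$ on $R$.

Choose a smooth function $0\le\theta_R\le1$ supported in the interior of $R$ and equal to $1$ on a set of measure at least $(1-\beta)\mathcal L(R)$. We can arrange $|\nabla\theta_R|\le C/r$, where $C\ge1$ depends only on $k$ and $\beta$. Put
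$$\kappa=4\varepsilon r/\delta,\qquad\tilde\gamma=\gamma+\kappa\sum_{R\cap K\ne\emptyset}\theta_Rh_R.$$
The supports are disjoint, so $\|\tilde\gamma-\gamma\|\le4C\varepsilon/\delta$.

If $\theta_R(t')=1$ and $y\in\operatorname{Lev}(\tilde\gamma(t'),\tau)$, then
$$v(t')+\kappa h_R(y)\le\varphi_y(t')+\kappa h_R(y)\le\varphi_{x_R}(t')+\kappa h_R(x_R)+\tau\le v(t')+\kappa\big(\delta+h_R(x_R)\big)+\tau.$$
Letting $\tau\to0$, we obtain $\Phi_{\tilde\gamma(t')}(h_R)\le h_R(x_R)+\delta<\Phi(h_R)$. Hence $\tilde\gamma(t')\notin F$.

On the cubes that miss $K$ we have $\tilde\gamma=\gamma$. Thus $\mathcal L(\tilde\gamma^{-1}(F_\delta))<2\beta$. Since $\varepsilon$ can be chosen arbitrarily small after $\beta$, Lemma 2.2(1) shows that $F_\delta$ is $\Gamma_k$-null. $\square$

*Proof of Theorem 2.7.* By Lemma 2.1 we may again assume $X=X_1$. Write $\nabla\gamma(t)(x)$ for the gradient at $t$ of $\gamma(\cdot)(x)$. Let $G_n$ be the set of $\gamma\in\Gamma_k(Y)$ for which some $\varepsilon>0$ has the following two properties.

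(α) The set $\bigcup_{t\in Q}\operatorname{Lev}(\gamma(t),\varepsilon)$ is covered by finitely many sets of diameter less than $1/n$.

(β) If $t\in Q$, $1\le m\le k+1$, and $y_0,\dots,y_m\in\operatorname{Lev}(\gamma(t),\varepsilon)$ have mutual distances at least $1/n$, then
$$\Big|\sum_i\mu_i\nabla\gamma(t)(y_i)\Big|\ge\varepsilon\quad\text{whenever}\quad\sum_i\mu_i=0,\quad\sum_i|\mu_i|=1.$$

By (2.1), if these hold for $\gamma$ and $\varepsilon$, then they hold with $\varepsilon/2$ for every surface within $\varepsilon/4$ of $\gamma$. So $G_n$ is open. We show that it is dense. Polynomial maps are dense in $\Gamma_k(Y)$ (use Bernstein polynomials), so it suffices to approximate a polynomial map $\gamma$.

*Step 1: confining the approximate solutions.* Fix $\eta>0$ and take $x_i,\psi_i$ $(1\le i\le d)$ from Lemma 2.4. Let $h_i$ be the function given by (b) for $x_i$ and $n$. Put
$$\gamma_1=\gamma-\sum_i\psi_ih_i.$$
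This map is smooth and $\|\gamma_1-\gamma\|\le M_n\eta$.

By compactness there is $\sigma>0$ such that $\min_i(\varphi_{x_i}-\psi_i)\le v-4\sigma$ on $Q$. Since $h_i(x_i)=1$ and all $h_i,\psi_i$ are non-negative, $\inf(f+\gamma_1(t))\le v(t)-4\sigma$.

Suppose that $\|\gamma_2-\gamma_1\|\le\sigma$ and $x\in\operatorname{Lev}(\gamma_2(t),\sigma)$. By (2.1),
$$\varphi_x(t)-\sum_i\psi_i(t)h_i(x)=(f+\gamma_1(t))(x)\le v(t)-\sigma\le\varphi_x(t)-\sigma.$$
Because $\sum_i\psi_i\le\eta$, we conclude that
$$\max_ih_i(x)\ge\sigma/\eta.\tag{2.7}$$
So every such $\gamma_2$ satisfies (α) for all $\varepsilon\le\sigma$. Moreover, all these points $x$ lie in
$$D=\{x:f(x)\le\max_Qv+\|\gamma_1\|\},$$
a set on which $f$ is bounded.

*Step 2: transversality.* Put $H(x)=(h_1(x),\dots,h_d(x))$. By (a) and the smoothness of $\gamma_1$, there is $\Lambda>0$ such that all the functions
$$\chi_x(t)=f(x)+\gamma_1(t)(x)-\Lambda|t|^2,\qquad x\in D,$$
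are concave on $Q$. Let $\mathcal A$ be the closed convex hull of the affine functions
$$\ell_{x,u}(t,z)=\chi_x(u)+\nabla\chi_x(u)\cdot(t-u)+H(x)\cdot z,\qquad x\in D,\ u\in Q,$$
on $\mathbf R^k\times\mathbf R^d$. Their coefficients are bounded, so $\mathcal A$ is compact.

Choose $w=(w_1,\dots,w_d)$ as in Lemma 2.5, and so small that
$$\gamma_2=\gamma_1+\sum_iw_ih_i$$
satisfies $\|\gamma_2-\gamma_1\|\le\min\{\sigma,\eta\}$. By concavity, for $t\in Q$,
$$\ell_{x,u}(t,w(t))\ge(f+\gamma_2(t))(x)-\Lambda|t|^2,\quad\text{with equality if }u=t.\tag{2.8}$$

Suppose that (β) fails for $\gamma_2$ for every $\varepsilon=1/j$. Passing to a subsequence, we may assume that $m$ is fixed, that the parameters converge to some $t\in Q$, and that the coefficients converge to some $\mu_0,\dots,\mu_m$. The corresponding points $y_0^j,\dots,y_m^j$ lie in $D$ for large $j$. By (2.1) they form $m+1$ minimizing sequences for $f+\gamma_2(t)$.

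We may further assume that $\ell_{y_i^j,t}\to\ell_i\in\mathcal A$ and $\nabla\gamma_2(t)(y_i^j)\to p_i$. By the continuity of $\gamma_2'$,
$$\sum_i\mu_ip_i=0,\qquad\sum_i\mu_i=0,\qquad\sum_i|\mu_i|=1.\tag{2.9}$$
By (2.8), each $\ell_i$ minimizes $\ell(t,w(t))$ over $\mathcal A$. Also, the gradient of $\ell_i(\cdot,w(\cdot))$ is $p_i-2\Lambda t$.

By (2.7), after one more extraction there are indices $\nu(i)$ with $h_{\nu(i)}(y_i^j)\ge\sigma/\eta$ for all $j$. The support of $h_{\nu(i)}$ has diameter less than $1/n$, so $h_{\nu(i)}(y_l^j)=0$ for $l\ne i$. Thus the vectors $\lim_jH(y_i^j)$ are linearly independent, and therefore so are $\ell_0,\dots,\ell_m$.

By Lemma 2.5, the gradient map is injective on the simplex spanned by the $\ell_i$. Hence $p_0,\dots,p_m$ are affinely independent, contradicting (2.9).

So $\gamma_2$ satisfies (β) for all small $\varepsilon$, and $\gamma_2\in G_n$. As $\|\gamma_2-\gamma\|\le(M_n+1)\eta$, the set $G_n$ is dense.

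*Step 3: conclusion.* Let $\gamma\in\bigcap_nG_n$ and $t\in Q$. By (α), every minimizing sequence for $f+\gamma(t)$ is totally bounded. It therefore has a convergent subsequence, whose limit is a solution by lower semicontinuity.

By (β) with $n$ large, any family of at most $k+2$ distinct solutions has affinely independent gradients. Since $k+2$ vectors of $\mathbf R^k$ cannot be affinely independent, this proves (1).

The partial derivatives of $\gamma$ at $t$ belong to $Y$, so they are continuous on $X$. Consequently, $P_0(t)=\{\nabla\gamma(t)(x):x\in S(t)\}$ and
$$\dim P(t)=\operatorname{card}S(t)-1.$$
Assertion (2) now follows from Lemma 2.3(2). Finally, by (1), $\gamma(t)\in T$ exactly when $S(t)$ is a singleton. $\square$

**Remark 2.9.** Porosity alone implies none of the above nullity statements. We give a simple variant of the known examples (cf. [LPT, Sp]).

Enumerate as $(q_j,r_j)$ all pairs consisting of a finitely supported rational vector of $\ell_1$ and a positive rational. Choose distinct integers $n_j\ge2$ with $n_j$ outside the support of $q_j$. Let $A$ be the complement in $\ell_1$ of the union of the open balls
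$$B_j=B(q_j+2r_je_{n_j},r_j).$$
Every ball $B(z,r)$ contains some $B_j$ with $r_j>r/5$: take $\|q_j-z\|<r/4$ and $r/5<r_j<r/4$. So $A$ is porous.

Let $c$ be a curve within $1/16$ of $s\mapsto se_1$ in $\Gamma_1(\ell_1)$. Its first coordinate has derivative at least $1/2$, so $c$ spends time at most $4r_j$ in $B_j$. If it meets $B_j$, then $\max|c_{n_j}|\ge r_j$. Moreover,
$$\sum_{n\ge2}\max|c_n|\le\sum_{n\ge2}\Big(|c_n(0)|+\int_0^1|c_n'|\Big)\le\frac18.$$
Hence $c$ spends time at least $1/2$ in $A$. By Fubini's theorem, applied to surfaces near $t\mapsto t_1e_1$, the set $A$ is neither $\Gamma$-null nor $\Gamma_k$-null for any $k$.

**Remark 2.10.** The dimensions in Theorem 2.7 cannot be lowered. Take $X=\{0,\dots,k\}$, $Y=C(X)$, $f=0$ and $\gamma_0(t)=(0,t_1-\frac12,\dots,t_k-\frac12)$. For $\gamma$ near $\gamma_0$, the map $t\mapsto(\gamma(t)(i)-\gamma(t)(0))_{i=1}^k$ is a $C^1$ embedding whose range contains a neighborhood of $0$. So the parameters with exactly $m+1$ solutions contain a non-empty manifold of dimension $k-m$.

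Nor can "$\Gamma$-null" be replaced by "Haar null", even under (b). For $X=\mathbf N$, $Y=c_0$ and $f=0$, every $g\ge0$ is ill-posed. The positive cone of $c_0$ contains a translate of every compact set, so it is not Haar null.

**Remark 2.11.** Both theorems fail for $C^2$ surfaces, already for $k=2$. Let $X=\mathbf N$ with the discrete metric, and let $(z_n)$ be a dense sequence in $[-1,2]^2$. Let $Y$ consist of the functions
$$g(n)=u_n-z_n\cdot w,\qquad u\in\ell_1,\ w\in\mathbf R^2,$$
with norm $\|u\|_1+3|w|$. Then (a) and (b) hold. Put $f(n)=|z_n|^2/2+1/n$.

Let $\gamma=(u,w)$ be a $C^2$ surface within $\eta<1/2$ of $t\mapsto(0,t)$, together with its derivatives of orders one and two. We have
$$(f+\gamma(t))(n)=\tfrac12|z_n-w(t)|^2+\tfrac1n+u_n(t)-\tfrac12|w(t)|^2,$$
and the infimum over $n$ is at most $-|w(t)|^2/2$. So $n$ can be a solution only if $|z_n-w(t)|^2\le2m_n$, where $m_n=\max_Q|u_n|$. Since $|w(t)-w(t')|\ge|t-t'|/2$, such parameters $t$ form a set of measure at most $32m_n$. Summing the inequalities
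$$m_n\le|u_n(0,0)|+\int_0^1|\partial_1u_n(s,0)|\,ds+\int_0^1|\partial_2u_n(0,s)|\,ds+\int_Q|\partial_1\partial_2u_n|$$
gives $\sum_nm_n\le4\eta$.

Thus, for every surface in this $C^2$-neighborhood, the problem has no solution at all outside a set of parameters of measure at most $128\eta$. The same example shows that the perturbations in our proofs must in general depend on the parameter.

**Remark 2.12.** The proof of Theorem 2.7 uses the non-negativity and the small supports in (b). We do not know whether its conclusion holds under (c) alone.
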